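# Budget Rules and the Computability of Consistent Planning in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that re-plans under a cost constraint needs a rule for passing its budget from one step to the next, and a policy that survives its own re-planning. Recursively-Constrained POMDPs (RC-POMDPs) obtain such *consistent* policies from one particular rule. We show that this rule lies on the boundary of computability. Consider finite discounted POMDPs with a cost-free stop action, and computable budget rules in which every step can recur. Then a policy that is approximately consistent at all histories can always be computed if and only if the rule never grants more than the RC-POMDP recursion. For every other such rule, there are one finite POMDP and one fixed tolerance for which consistent policies exist but no computable policy meets the tolerance. We then allow arbitrary continuous preferences over random streams from a finite outcome set, which may depend on a budget or other memory. For computable criteria with recurrent, aperiodic memory and no hard horizon, we determine exactly when approximately consistent planning is computable. The memory may exclude actions by their one-step predictions and may switch between maximizing and minimizing. All remaining strict comparisons must follow one fixed expected discounted reward.

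## 1 Introduction

Constrained Partially Observable Markov Decision Processes (C-POMDPs) maximize expected reward subject to a bound on expected cost. Ho et al. [2024] showed that their optimal policies violate Bellman's Principle of Optimality (BPO), so an agent that re-plans may abandon the plan on which its earlier decisions relied. Their remedy, the RC-POMDP, imposes a cost bound at every history. After an action of expected cost $c$, the bound $d$ becomes $(d-c)/\gamma$.

This is one design among many. A planner could keep its threshold fixed, replenish its budget a little at each step, or replace the constraint by a penalty that adapts to past spending. Such designs may lose BPO, but they still have *consistent* policies, in which every decision is best given the later ones. It is natural to expect that discounting makes these policies easy to approximate, since the distant future contributes little. The next example shows what goes wrong.

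**Example 1 (Drilling).** Each day a rover either drills, with reward $1$ and cost $12$, or rests, with no reward or cost. Let $\gamma=1/2$. The rover may drill only if its discounted cost from today onward would be at most $17$. Suppose the drill is retired on day $N$. The rover drills on day $N-1$. It rests on day $N-2$, since drilling would cost $18$. It drills on day $N-3$, and the alternation continues back to day $0$. Today's decision depends on the parity of $N$, however large $N$ is.

Each decision restores the influence that discounting took from the next one. Under partial observability, a belief can carry out an arbitrary computation, and this chain of decisions brings the result back to the present. We show that the effect is general, and that avoiding it forces the structure of the RC-POMDP.

This paper contributes (i) a proof that, among computable budget rules in which every step can recur and for models with a cost-free stop action, the RC-POMDP recursion is the largest rule for which approximately consistent planning is computable, (ii) a characterization of the continuous criteria with memory for which it is computable, under recurrence and horizon assumptions, and (iii) consequences for adaptive penalties and for memoryless criteria. The negative results hold at a fixed positive tolerance, in one finite rational model, against all computable stochastic history-dependent policies.

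**Related Work.** The failure of BPO under constraints was studied by Haviv [1996]. Chow and Pavone [2015] restore consistency by computing future thresholds together with the policy. Gan and Mandal [2026] use sets of achievable values for MDPs with constraints on subprocesses. Backups that maximize reward subject to a cost threshold appear in Gábor et al. [1998], Kim et al. [2011] and Ho et al. [2024]. The easy half of our first theorem is essentially the last authors' observation that their recursion supports dynamic programming. The converse is our contribution.

Consistent planning is due to Strotz [1955]. Existence by compactness is classical [Harris, 1985], and consistent policies need not be unique [Lattimore and Hutter, 2011]. Axiomatic foundations for expected utility and discounted reward are given by Koopmans [1960], Hammond [1988] and Bowling et al. [2023]. Closest to our second theorem, Marthe et al. [2023] and Pires et al. [2025] study which functionals of the return dynamic programming can optimize, without and with an accumulated-reward memory. Their results concern one method. Ours derives the form of the criterion from the existence of any algorithm for consistent planning.

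Exact threshold problems for discounted POMDPs are undecidable [Madani et al., 2003], although near-optimal policies are computable. Uncomputable strategies in games go back to Rabin [1957]. Our proofs borrow counter machines [Minsky, 1967], inseparable sets [Kleene, 1952], and the idea that a remote perturbation can select an equilibrium through a chain of best responses [Rubinstein, 1989].

## 2 Consistent Planning with Budgets

A POMDP has finite sets of states, actions and observations. Its transition, observation and initial probabilities are rational. A *history* $h$ is a finite sequence of actions and observations that has positive probability given those actions. A policy $\pi$ maps histories to distributions over actions. It is *computable* if an algorithm approximates these probabilities to any requested precision.

A *constrained model* adds a rational discount factor $\gamma\in(0,1)$, rational rewards $R(s,a)$, costs $C(s,a)\in\mathbb Q^n_{\ge0}$ and an initial budget $\hat c$. We assume it has an action `stop` of zero cost, after which all rewards and costs are zero. Let $C(h,a)$ be the expected one-step cost given $h$. The discounted values from $h$ onward are $V_R^\pi(h)$ and $V_C^\pi(h)$. Those of taking $a$ and then following $\pi$ are $Q_R^\pi(h,a)$ and $Q_C^\pi(h,a)$. Vector inequalities, including strict ones, hold in every coordinate.

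**Definition 1 (Budget Rule).** Let $\mathcal D\subseteq\mathbb Q^n_{>0}$. A *step* is a pair $(d,c)$ with $d\in\mathcal D$ and rational $0\le c<d$. A *budget rule* assigns a budget $f(d,c)\in\mathcal D$ to each step. A step *overdraws* if it violates
$$c+\gamma f(d,c)\le d. \tag{1}$$
A *cycle* is a sequence of steps $(d_0,c_0),\dots,(d_{L-1},c_{L-1})$ with $f(d_i,c_i)=d_{i+1}$ and $d_L=d_0$. The rule is *recurrent* if every step lies on a cycle.

Budgets evolve by $d(\emptyset)=\hat c\in\mathcal D$ and $d(hao)=f(d(h),C(h,a))$. Histories and policies use only *affordable* actions, meaning $C(h,a)<d(h)$. Excluding equality keeps budgets positive. It plays no role in the lower bound, where every action is affordable.

The RC-POMDP rule $(d-c)/\gamma$ is the largest rule that never overdraws. Three scalar alternatives are:

- the fixed threshold $f(d,c)=d$;
- the replenished budget $f(d,c)=(d-c)/\gamma+\delta$, for rational $\delta>0$, on all rational $d>\delta$;
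- the rule $f(d,c)=(d-c)/\gamma'$, for rational $0<\gamma'<\gamma$, on all rational $d>0$.

All three have overdrawing steps. They and the RC-POMDP rule are recurrent. For the non-constant rules, zero-cost steps make the budget arbitrarily large, and one more step then reaches any chosen budget.

**Definition 2 (Consistency).** A policy $\pi$ is *$\epsilon$-consistent at $h$* if $V_C^\pi(h)\le d(h)+\epsilon$ and every affordable action $a$ satisfies
$$Q_C^\pi(h,a)<d(h)-\epsilon\quad\Longrightarrow\quad Q_R^\pi(h,a)\le V_R^\pi(h)+\epsilon. \tag{2}$$
It is *$\epsilon$-consistent* if this holds at every history.

This is a weak form of being a fixed point of the constrained Bellman backup of Ho et al. [2024]. The policy may meet the constraint by randomizing, and it only has to withstand one-step deviations that are feasible with slack.

## 3 Criteria with Memory

A threshold is only one use of a budget. We now let the agent's whole preference depend on what it remembers.

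Let $X$ be a finite set of *outcomes*, such as reward-cost pairs, with $|X|\ge2$. A *labelled POMDP* attaches an outcome to each transition $(s,a,s')$. Like rewards, outcomes need not be observed. Let $P$ be the set of probability laws on streams $(x_0,x_1,\dots)\in X^{\mathbb N}$. It is compact under convergence of finite-dimensional marginals. We write $\mu_t$ for the law of $x_t$ under $\mu$, and $\mu_{<k}$ for the joint law of the first $k$ outcomes. The *fiber* over $p\in\Delta(X)$ is $F(p)=\{\mu\in P:\mu_0=p\}$.

Let $\mu^\pi(h,a)\in P$ be the law of the outcomes from $h$ onward when the agent takes $a$ and then follows $\pi$. Its first marginal $p(h,a)$ does not depend on $\pi$.

**Definition 3 (Criterion).** A *criterion* consists of a countable set $M$ of *modes*, an initial mode, and for each $m\in M$:

- an update $f(m,p)\in M$ for every rational $p\in\Delta(X)$;
- a nonempty, convex, relatively open set $G_m\subseteq\Delta(X)$;
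- a continuous function $U_m:P\to\mathbb R$.

Modes evolve by $m(hao)=f(m(h),p(h,a))$. Action $a$ is *allowed* at $h$ if $p(h,a)\in G_{m(h)}$. A policy is *$\epsilon$-consistent* if, at every history with an allowed action, it uses only allowed actions and
$$\mathbb E_{a\sim\pi(h)}\,U_{m(h)}(\mu^\pi(h,a))\ \ge\ \max_{a'\text{ allowed}}U_{m(h)}(\mu^\pi(h,a'))-\epsilon .$$
The criterion is *computable* if $f$ is computable, membership of rational $p$ in $G_m$ is decidable, and $U_m$ is computable in the sense of Weihrauch [2000], all uniformly in $m$.

The functions $U_m$ need not be linear, monotone or smooth. Our two structural assumptions are as follows. A *path* of length $k\ge1$ from $m_0$ to $m_k$ is a sequence of rational full-support laws $p_i\in G_{m_i}$, $0\le i<k$, with $m_{i+1}=f(m_i,p_i)$. A function *straddles* $u$ on a set if it takes values both below and above $u$ there. A *site* is a triple $(m,p,u)$ such that $p\in G_m$ is rational with full support and $U_m$ straddles $u$ on $F(p)$.

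**Definition 4.** A criterion is *recurrent* if there is a path from every mode to every mode, and some mode has a path of length one to itself. It has *no hard horizon* if, for every site $(m,p,u)$ and every $k$, some $\mu,\nu\in F(p)$ satisfy $\mu_{<k}=\nu_{<k}$ and $U_m(\mu)<u<U_m(\nu)$.

The path of length one makes the memory aperiodic. The horizon condition says that if the future can decide a comparison, so can the distant future.

Let $\mathrm{lo}_m(p)$ and $\mathrm{hi}_m(p)$ be the minimum and maximum of $U_m$ on $F(p)$.

**Definition 5 (Discounted Form).** A criterion has *discounted form* if there are $r:X\to\mathbb R$, $\beta\in(-1,1)$ and signs $s_m\in\{-1,1\}$ with the following property. Put $\ell(\mu)=\mathbb E_\mu\sum_t\beta^tr(x_t)$. For every $m$ and all $\mu,\nu$ with $\mu_0,\nu_0\in G_m$ and $U_m(\mu)<U_m(\nu)$,
$$s_m\ell(\mu)<s_m\ell(\nu)\qquad\text{or}\qquad \mathrm{hi}_m(\mu_0)<\mathrm{lo}_m(\nu_0). \tag{3}$$

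In the second alternative, the one-step predictions settle the comparison whatever happens later. Such an agent excludes some actions using its memory and its one-step predictions. It ranks the rest by one discounted reward, up to sign. The RC-POMDP with a stop action follows this pattern: its mode is the budget $d$, the set $G_d$ contains the laws of expected cost below $d$, and $U_d$ is the expected discounted reward.

## 4 Theoretical Analysis

Proofs are in the Appendix. We first record that consistent policies exist, and that hidden state matters for the lower bounds.

**Proposition 1.** *In both settings, every model has a deterministic $0$-consistent policy. If the state is fully observed and there are finitely many budgets or modes, then for every $\epsilon>0$ there is a computable $\epsilon$-consistent policy.*

### 4.1 The Largest Budget Rule

**Theorem 1.** *Fix a rational $\gamma\in(0,1)$ and a budget rule $f$.*

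*(a) Suppose $f$ is computable and never overdraws. Given a constrained model and a rational $\epsilon>0$, an algorithm computes a deterministic policy $\pi$ such that, at every history, $V_C^\pi(h)\le d(h)$ and $V_R^\pi(h)\ge\sup_{\pi'}V_R^{\pi'}(h)-\epsilon$. This policy is $\epsilon$-consistent.*

*(b) Suppose some overdrawing step lies on a cycle. There are a constrained model and an $\epsilon>0$ such that every computable policy fails to be $\epsilon$-consistent at arbitrarily long histories. The model has two actions, and its only hidden information is two bits that never change.*

*Hence a computable recurrent rule admits computable $\epsilon$-consistent policies, in all constrained models and for all $\epsilon>0$, if and only if $f(d,c)\le(d-c)/\gamma$ at every step.*

Part (b) applies to all three alternatives in Section 2, however small $\delta$ or $\gamma-\gamma'$ may be. Its proof uses an overdraft to build a chain like that of Example 1. The far end of the chain is controlled by the following process.

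**Lemma 1 (Clock).** *There are disjoint sets $I_0,I_1\subseteq\mathbb N$, separated by no computable set, with the following property. For every rational $\kappa\in(0,1/2)$ there is a finite rational Markov chain whose state consists of an observed control state and two constant hidden bits. Two control states, $\mathrm{halt}_0$ and $\mathrm{halt}_1$, are absorbing. For each $j\in\mathbb N$ and each $N$ above a computable bound $N_j$, one can compute an observation sequence $g_{j,N}$ of length $N$ that has positive probability and has not halted. It has an infinite continuation, the* main line, *such that:*

1. *each further observation has conditional probability at least $1-\kappa$;*
2. *if $j\in I_i$, the main line reaches $\mathrm{halt}_i$.*

The clock may almost surely leave the main line of a long computation. This does no harm, because each decision needs the clock to be reliable for only a bounded number of steps.

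### 4.2 What Memory Can Be Used For

**Theorem 2.** *(a) Suppose a criterion is computable and has discounted form. Given a labelled POMDP and a rational $\epsilon>0$, an algorithm computes a deterministic $\epsilon$-consistent policy.*

*(b) Suppose a criterion is recurrent with no hard horizon, or has a single mode. If it does not have discounted form, there are a labelled POMDP with two actions and an $\epsilon>0$ for which no computable policy is $\epsilon$-consistent.*

For computable criteria satisfying the hypothesis of (b), discounted form is thus necessary and sufficient. The proof of (b) passes through models with two self-confirming policies.

**Definition 6 (Bistable Model).** Consider a labelled POMDP with two actions in which some observations identify *decision nodes*, and elsewhere the two actions have the same effect. It is *bistable* if:

1. Decision nodes occur at arbitrarily long histories. At these nodes both actions are allowed, and only finitely many modes occur.
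2. Two deterministic policies $\pi^0,\pi^1$ depend only on the current node and disagree at every node.
3. For some $\Delta>0$ and both $i$, at every history ending at a decision node, the action of $\pi^i$ is better than the other by at least $\Delta$ when both are followed by $\pi^i$.

**Lemma 2.** *If a criterion has a bistable model, the conclusion of Theorem 2(b) holds.*

**Lemma 3.** *Suppose a criterion is recurrent with no hard horizon, or has a single mode. If it has no bistable model, it has discounted form.*

Lemma 3 is the main step. When the agent is nearly indifferent, a tiny change in the future can switch its action and cause a large change in the outcome law. A loop of such switches is bistable if each responds to the change made by the next. Ruling out all these loops forces the level sets of every $U_m$, at levels where the future matters, to be parallel hyperplanes that are compatible with the passage of time.

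### 4.3 Consequences

**Corollary 1 (Adaptive Penalties).** *Consider a recurrent criterion with $U_m(\mu)=\mathbb E_\mu v_m$, where each $v_m$ is continuous and is not determined by finitely many outcomes. The conclusion of Theorem 2(b) holds unless*
$$v_m=a_m\sum_t\beta^tr(x_t)+b_m$$
*for a common $r$ and $\beta$. In particular, it holds for $v_m=\sum_t\gamma^t\big(R(x_t)-\lambda_mC(x_t)\big)$ if the multiplier $\lambda_m$ takes two different values and the functions $1,R,C:X\to\mathbb R$ are linearly independent.*

A recurrent budget can therefore be used to forbid actions, but using it to adjust the price of cost destroys computability. With one mode, the corollary also covers positive summable discount sequences that are not geometric, for any non-constant reward.

**Corollary 2 (Risk).** *Let $X=\{0,1\}$, and let there be one mode with all actions allowed. If $U$ is the mean of the worst half of the distribution of $\sum_t\gamma^tx_t$, the conclusion of Theorem 2(b) holds.*

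**Remark 1.** Consistency is required also at histories that the policy avoids, since these determine the values of the rejected actions. The lower bounds do not concern an agent that optimizes once and commits, or one that accepts inconsistent decisions at a sparse infinite set of times. The tolerance $\epsilon$ depends on the rule or criterion.

## 5 Conclusion and Future Work

Among computable recurrent budget rules, and in models with a stop action, the RC-POMDP recursion is the most permissive one for which approximately consistent planning is computable. Under the assumptions of Theorem 2, its broader structure is also forced: memory excludes actions, and one discounted reward ranks the remainder up to sign.

We have not classified rules whose overdrafts lie on no cycle, or criteria that combine memory with a hard horizon. Budget updates that inspect the model, and nested risk measures that are not functions of the outcome law, also lie outside our definitions. Another question is which assumptions on the sensors restore computability for the rules excluded here.

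## Appendix

## A Proof of Proposition 1

Fix a policy at depths $N$ and beyond, and choose the earlier actions by backward induction. With budgets, choose an affordable action of largest $Q_R$ among those with $Q_C\le d$. The action `stop` always qualifies. With a criterion, choose a best allowed action if there is one.

There are finitely many histories of each length, so a subsequence of these policies converges pointwise as $N\to\infty$. Values and outcome laws converge along it. The conditions for $0$-consistency pass to the limit. For (2), this uses the strict inequality in its hypothesis.

In the fully observed case, backward induction produces a sequence of decision rules from a finite set, each mapping a state and a budget or mode to an action. Choose $H$ so that decisions more than $H$ steps ahead change every value by less than $\epsilon/2$. For large $N$, two blocks of $H$ consecutive rules coincide, starting at times $t<t'$. Repeat the rules of times $t,\dots,t'-1$ forever. Every block of $H+1$ consecutive rules in this periodic policy occurs in the original sequence. The policy is therefore $\epsilon$-consistent. ∎

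## B Proof of Lemma 1

No computable set separates the programs that output $0$ on their own index from those that output $1$ [Kleene, 1952]. A two-counter machine can simulate any program, with input $e$ encoded as $(2^e,0)$ [Minsky, 1967]. Hence there is a two-counter machine with final instructions $\mathrm{halt}_0,\mathrm{halt}_1$ such that no computable set separates
$$I_i=\{j:\text{the run from }(j,0)\text{ reaches }\mathrm{halt}_i\},\qquad i=0,1.$$
Its other instructions either increment a counter, or test a counter for zero and decrement it if it is positive.

Put $\rho=1-\kappa$ and choose an integer $K$ with $2\rho^K\le\kappa$. Each counter has a hidden bit $B$, whose posterior odds we write as $\Pr(B=1)/\Pr(B=0)=\rho^{-k}$. Counter value $v$ is represented by $k=(2v-1)K$. Initially the bits are independent, with $k=-K$. The control uses three operations, each taking one step.

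- *Raise* continues surely if $B=1$, and with probability $\rho$ if $B=0$. Otherwise the control enters an absorbing failure state. Continuing adds $1$ to $k$.
- *Lower* is symmetric. Continuing subtracts $1$ from $k$.
- *Read* branches on a report that equals $B$ with probability $1/(1+\rho^K)$. Report $1$ adds $K$ to $k$, and report $0$ subtracts $K$.

Each operation involves one bit, so the bits remain conditionally independent. Raise and lower continue with probability at least $1-\kappa$. If $k\ge K$, report $0$ has probability at most $2\rho^K\le\kappa$. If $k\le-K$, the same bound holds for report $1$.

An increment consists of $2K$ raises. A test begins with a read. After report $0$, the control performs $K$ raises and takes the zero branch. After report $1$, it performs $3K$ lowers and takes the positive branch. If the report correctly indicates whether $v>0$, the result is $k=-K$ in the first case and $k=(2v-3)K$ in the second, as required.

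The control starts in a loading state. With probability $1/3$ each, it stays there, increments the first counter and returns, or launches the machine. Let $g_{j,N}$ consist of $j$ successful increments, a suitable number of stays, and the launch. This is possible for all $N>j(2K+1)$. The main line is the continuation with no failure and with reports that match the counters. It follows the run from $(j,0)$. ∎

## C Proof of Theorem 1

**Part (a).** Summing (1) along a history gives
$$\sum_{i=t}^{t'-1}\gamma^{i-t}C(h_i,a_i)+\gamma^{t'-t}d(h_{t'})\le d(h_t).$$
Thus every policy satisfies $V_C^\pi(h)\le d(h)$. The affordable histories form a computable, finitely branching tree, on which the problem is an unconstrained discounted MDP. Acting greedily for depth-$H$ lookahead loses at most $2\gamma^H\max|R|/(1-\gamma)^2$ from every history. Choose $H$ to make this at most $\epsilon$.

**Part (b).** Take a cycle $(d_i,c_i)_{i<L}$ whose step $0$ overdraws. We first treat scalar costs. Then
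$$x^*=(d_0-c_0)/\gamma\in(0,d_1).$$

*The ring.* We build a fully observed model with actions `go` and `stop`. It has ring states $v_0,\dots,v_{4L-1}$, two toll states, and an end state. Call $v_0,v_{2L}$ *gates* and $v_L,v_{3L}$ *relays*. The other ring states and the tolls are *plain*. The process starts at $v_0$ with budget $d_0$.

At $v_i$, action `go` costs $c_{i\bmod L}$ and moves to the next ring state with probability $\eta$. Otherwise it moves to the first toll from a gate, to the second toll from a relay, and to the end from a plain ring state. At the two tolls, `go` costs $x_G$ and $x_R$ respectively and moves to the end. The rewards are:

| | gate | relay | plain |
|---|---|---|---|
| `go` | $1$ | $0$ | $0$ |
| `stop` | $0$ | $\bar r$ | $-1$ |

The budget is $d_{i\bmod L}$ at $v_i$ and $d_1$ at the tolls. Define
$$q=(\gamma\eta)^L,\qquad B(x)=\sum_{i<L}(\gamma\eta)^ic_i+\gamma(1-\eta)x .$$
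Set $x_R=x^*/2$ and $B_R=B(x_R)$. Let $x_G$ solve $B(x_G)=d_0-qB_R/2$. Put
$$\theta=\frac{qB_R}{20d_0},\qquad \bar r=q(1-2\theta).$$

As $\eta\to0$, we have $x_G\to x^*$ and $B_R\to(c_0+d_0)/2\in(0,d_0)$. All values remain bounded, with $|V_R|\le1/(1-\gamma)$. Fix a rational $\eta>0$ so small that:

- $0<x_G<d_1$ and $q^2/(1-\gamma)\le\theta<1/15$;
- at relays and plain states, $Q_C(\texttt{go})$ is below the budget by a fixed margin, whatever happens later;
- at plain states, $Q_R(\texttt{go})\ge-1/2$, whatever happens later.

*Adding the clock.* Run the clock of Lemma 1 independently alongside the ring. In control state $\mathrm{halt}_0$, *disable* the relay $v_L$, meaning that `go` acts exactly as `stop` there. In $\mathrm{halt}_1$, disable $v_{3L}$. Below, $\approx$, $\lesssim$ and $\gtrsim$ hide errors $O(\epsilon+\kappa)$ whose constants depend only on the ring. We take $\epsilon$ and $\kappa$ small enough for the finitely many strict inequalities that follow.

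Suppose $\pi$ is $\epsilon$-consistent at all histories of length at least $N^*$. Given $j$, choose $N>\max(N_j,N^*)$ with $N\equiv3L\pmod{4L}$. Let $h_j$ be the history that stays on the ring for $N$ steps while the clock emits $g_{j,N}$. It ends at $v_{3L}$. Consider its continuation along the ring and the main line.

At every plain history extending $h_j$, condition (2) bounds the probability of `stop` by $2\epsilon$. Within $L$ steps, the clock leaves the main line with probability at most $L\kappa$. At a gate or an enabled relay on our continuation, let $V_C',V_R'$ be the values at its *successor*, $L$ steps later. Then
$$\text{gate:}\quad Q_C(\texttt{go})\approx d_0-qB_R/2+qV_C',\qquad Q_R(\texttt{go})\approx1+qV_R',$$
$$\text{relay:}\quad Q_C(\texttt{go})\approx B_R+qV_C',\qquad Q_R(\texttt{go})\approx qV_R'.$$
Since `stop` earns $\bar r>0$ at a relay, every relay on the continuation has $0\le V_R\lesssim q/(1-\gamma)$.

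Call a relay *high* if $V_C\ge3B_R/4$ and *low* if $V_C\le B_R/4$. Call a gate *high* if $V_R\ge1-\theta$ and *low* if $V_R\le1-3\theta$.

*A gate reverses its successor.* If the successor is low, then $Q_C(\texttt{go})\lesssim d_0-qB_R/4$. Condition (2) gives $V_R\gtrsim1$, so the gate is high. If the successor is high, then $Q_C(\texttt{go})\gtrsim d_0(1+5\theta)$. The cost constraint gives $\Pr(\texttt{go})\lesssim1/(1+5\theta)$. Therefore
$$V_R\lesssim\frac{1+\theta}{1+5\theta}<1-3\theta,$$
and the gate is low.

*An enabled relay copies its successor.* Both actions satisfy the hypothesis of (2). If the successor is high, then $Q_R(\texttt{go})\gtrsim\bar r+q\theta$. Hence $\Pr(\texttt{go})\approx1$ and the relay is high. If the successor is low, then $Q_R(\texttt{go})\lesssim\bar r-q\theta$. Hence $\Pr(\texttt{go})\approx0$ and the relay is low.

If $j\in I_0$, the first disabled relay on the continuation is a visit to $v_L$, and it is low. Going backward, $v_0$ and $v_{3L}$ are always high, while $v_{2L}$ and $v_L$ are always low. Thus $\pi(\texttt{go}\mid h_j)>3/4$. If $j\in I_1$, the pattern is reversed and $\pi(\texttt{go}\mid h_j)<1/4$. Since $h_j$ is computable from $j$, a computable $\pi$ would give a computable set separating $I_0$ from $I_1$. This is a contradiction.

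For vector costs, use an overdrawn coordinate in the argument and charge the tolls only in that coordinate. In every other coordinate, $Q_C(\texttt{go})\le c_{i\bmod L}+O(\eta)$ at $v_i$. Those constraints hold with a fixed margin for small $\eta$. ∎

## D Proof of Lemma 2

The finitely many functions $U_m$ used at decision nodes are uniformly continuous. Choose $H$ and a rational $\kappa<1/4$ so that they change by at most $\Delta/4$ between laws whose first $H$ outcomes are within $2H\kappa$ in total variation. Put $\epsilon=\kappa\Delta/2$.

Run the clock independently alongside the bistable model. Once the clock is in $\mathrm{halt}_i$, execute the action of $\pi^i$ whatever the agent chooses. Before halting, the beliefs about the bistable model, the predictions $p(h,a)$ and the modes are unchanged.

Let $\pi$ be $\epsilon$-consistent. Given $j$, compute a history of some length $N>N_j$ that ends at a decision node, and pair it with $g_{j,N}$ to obtain $h_j$. Suppose $j\in I_i$. Consider all histories that equal or extend $h_j$, follow the main line, have not halted, and end at a decision node. Their lengths are bounded by the halting time. We show by backward induction that at each of them, $\pi$ agrees with $\pi^i$ with probability at least $1-\kappa$.

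Fix such a history and an action $a$. Couple the process that takes $a$ and then follows $\pi$ with the bistable model that takes $a$ and then follows $\pi^i$. At each step, the clock leaves the main line with probability at most $\kappa$. At a later decision node on the main line, the executed action differs from that of $\pi^i$ with probability at most $\kappa$. This holds by induction before halting and by construction afterward.

The first $H$ outcomes therefore differ with probability at most $2H\kappa$. So the action of $\pi^i$ retains an advantage of at least $\Delta/2$. Consistency bounds the probability of the other action by $2\epsilon/\Delta=\kappa$, which completes the induction.

Since $\pi^0$ and $\pi^1$ disagree at $h_j$, a computable $\pi$ would separate $I_0$ from $I_1$. ∎

## E Proof of Lemma 3

### E.1 Notation

Let $\bar p$ be the uniform law on $X$. Let $D$ be the space of signed measures on streams whose density with respect to $\bar p^{\,\infty}$ depends on finitely many coordinates. Let $D_0$ contain those of total mass zero, and put $D_k=\{e\in D:e_{<k}=0\}$ for $k\ge1$.

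The shift $\sigma:D\to D$ deletes the first outcome. For a law $\mathbf p$ on $X^k$, the measure $\mathbf p\otimes e$ places an independent block with law $\mathbf p$ before $e$. Thus $\sigma^k(\mathbf p\otimes e)=e$, and $e\in D_j$ implies $\mathbf p\otimes e\in D_{k+j}$.

Let $P^\circ$ be the set of laws in $D$ with strictly positive density, and put $P_m=\{\mu\in P^\circ:\mu_0\in G_m\}$. These sets are convex. From each of their points, a sufficiently short move in any direction of $D_0$ stays inside.

For a full-support $p$, the laws
$$(1-1/H)\,\mu_{<H}\otimes\bar p^{\,\infty}+(1/H)\,p\otimes\bar p^{\,\infty} \tag{4}$$
lie in $P^\circ$ and converge to $\mu$. This approximation preserves the conditions $\mu_0=p$ and, for $H\ge k$, $\mu_{<k}=\nu_{<k}$.

Fix a site $\omega=(m,p,u)$ and let $B_\omega=\{\mu\in P_m:U_m(\mu)<u\}$. We use four notions.

- A *boundary point* of $\omega$ is a $z\in P_m$ with $U_m(z)=u$ that ends a nondegenerate segment whose other points lie in $B_\omega$. Let $J_\omega\subseteq D_0$ be the span of the differences of boundary points.
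- A direction $w\in D_1$ *crosses* $\omega$ if there are $\mu,\mu+w\in P^\circ\cap F(p)$ with $U_m(\mu)<u\le U_m(\mu+w)$.
- A *route* from $\omega$ to a site $\omega'=(m',p',u')$ is a path from $m$ to $m'$ whose first law is $p$. We identify it with the product $\mathbf p$ of its laws.
- A route of length $k$ from $\omega$ to $\omega'$ is *live* if some $w\in D_k$ with $\sigma^kw\in J_{\omega'}$ crosses $\omega$.

### E.2 Opposite Live Routes Give a Bistable Model

Let $\mathbf p$ be a live route of length $k$ from $\omega$ to $\omega'$, and $\mathbf p'$ a live route of length $k'$ back. The two sites, and the two routes, may coincide.

Take $\mu,w$ witnessing that $\mathbf p$ is live. Let $z$ be the first point from $\mu$ to $\mu+w$ at which $U_m$ reaches $u$. Then $z$ is a boundary point, $z_0=p$, and $U_m(z-\theta w)<u$ for all small $\theta>0$. Define $z',w'$ symmetrically.

*Decomposing the directions.* An *exit* for $\omega'$ is a law $Y\in P^\circ$ such that $Y_{<k}=\mathbf p$ and $\sigma^kY$ is a boundary point of $\omega'$. We claim that $w$ is a linear combination of differences $Y-\mathbf p\otimes z'$ with $Y$ an exit.

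Write $\sigma^kw=\sum_ia_i(y_i-z')$ with boundary points $y_i$. Each $\mathbf p\otimes y_i$ is an exit. The remainder
$$g=w-\sum_ia_i\,\mathbf p\otimes(y_i-z')$$
has $g_{<k}=0$ and $\sigma^kg=0$. Thus $\mathbf p\otimes z'+tg$ is an exit for small $t>0$, which proves the claim.

We obtain disjoint, finite, nonempty index sets $E,E'$, with exits $Y_j$ for $\omega$ when $j\in E$ and for $\omega'$ when $j\in E'$, such that
$$-\theta w=\sum_{j\in E'}t_j(Y_j-\mathbf p\otimes z'),\qquad-\theta w'=\sum_{j\in E}t_j(Y_j-\mathbf p'\otimes z).$$
The coefficients $t_j$ are nonzero and proportional to $\theta$. Fix $\theta$ so small that $U_m(z-\theta w)<u$ and $U_{m'}(z'-\theta w')<u'$, and that
$$\alpha=z-\sum_{j\in E',\,t_j>0}t_j\,\mathbf p\otimes z'-\sum_{j\in E',\,t_j<0}|t_j|\,Y_j \tag{5}$$
and its symmetric counterpart $\alpha'$ have strictly positive densities.

*Breaking the ties.* For $j\in E'$, let $\nu^j$ be the other end of a segment witnessing that $\sigma^kY_j$ is a boundary point. Replace $Y_j$ by $Y_j+\delta\,\mathbf p\otimes(\nu^j-\sigma^kY_j)$, and proceed symmetrically for $E$. The values of the shifted exits are now strictly below their levels, and tend to those levels as $\delta\to0$. For small $\delta>0$, the measures defined by (5) remain positive, and continuity gives
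$$U_m(z)>U_m(\sigma^{k'}Y_i)>U_m\Big(z+\sum_{j\in E'}t_j(Y_j-\mathbf p\otimes z')\Big)\qquad(i\in E). \tag{6}$$
The symmetric inequalities hold for $i\in E'$.

*The model.* Every law in $P^\circ$ is emitted by a finite uncontrolled Markov chain, namely a finite tree followed by independent uniform outcomes. The decision nodes are the pairs $(i,s)$ with $i\in E\cup E'$ and $s\in\{0,1\}$. We describe $i\in E$, as the other case is symmetric. The hidden state at the node holds a word $\xi\in X^{k'}$ with law $\mathbf p'$.

- Action `stop` enters an uncontrolled chain. It emits the continuation of $\xi$ under $Y_i$, conditioned on the prefix $\xi$.
- Action `go` enters a *corridor* with probability $|t_j|$, for each $j\in E'$. Starting with the current transition, the corridor emits $k$ independent outcomes with joint law $\mathbf p$ and stores them as the new hidden word. It leads to $(j,s)$ if $t_j>0$, and to $(j,1-s)$ if $t_j<0$. With the remaining probability, `go` enters an uncontrolled chain that emits the normalization of $\alpha$.

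The agent observes only its node, its position in a corridor, or that it is in an uncontrolled chain. The model starts with a corridor along a path from the initial mode to $m$. That corridor ends at a node with $i\in E$ and a freshly drawn word.

The first outcome under `go` has law $p$, and the later predictions in a corridor are the other laws of the route. Hence the mode is $m$ at nodes of $E$ and $m'$ at nodes of $E'$. Both actions are allowed there.

Let $\pi^s$ go at nodes $(i,s)$ and stop at nodes $(i,1-s)$. Under $\pi^s$, a corridor leading to a stopping node with index $j\in E'$ produces the law $Y_j$. A corridor leading to a going node produces $\mathbf p\otimes\mu$, where $\mu$ is the law of `go` there.

By (5), assigning the laws $z$ and $z'$ to the going nodes solves the resulting equations. The solution is unique, since the corridor probabilities sum to less than one and the equations are a contraction in total variation. At a stopping node with $i\in E$, the destinations of `go` are reversed, so its law is the last argument in (6). At every node with $i\in E$, the law of `stop` is $\sigma^{k'}Y_i$. Thus (6) and its counterpart say that $\pi^s$ is strictly best at every node.

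Finally, round the probabilities to nearby rationals. Keep the laws of the routes unchanged. Also keep the first-outcome laws of the normalized $\alpha$ and $\alpha'$, which are $p$ and $p'$. The modes at the nodes are then unchanged. The sets $G_m$ are open and the finitely many inequalities are strict, so the rounded model is bistable.

### E.3 Recovering the Discounted Reward

Now assume that there is no bistable model. By E.2, two opposite routes are never both live. In particular, no route from a site to itself is live.

**Step 1: each $B_\omega$ is a half-space.** Let $\omega=(m,p,u)$, and choose a route from $\omega$ to itself, of length $k$. With a single mode, take $k=1$. Some $w\in D_k$ crosses $\omega$. This follows from (4) together with the horizon assumption, or with the definition of a site if $k=1$. The route is not live, so $J_\omega\ne D_0$.

Choose a nonzero linear functional $\lambda_\omega$ on $D_0$ that vanishes on $J_\omega$. Take a boundary point $z\in F(p)$ and put $\phi(\mu)=\lambda_\omega(\mu-z)$. Every segment from $B_\omega$ to $P_m\setminus B_\omega$ contains a boundary point, and hence a zero of $\phi$, other than its starting point.

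The sets $B_\omega$ and $\{\mu\in P_m:U_m(\mu)>u\}$ are nonempty and open along every line. They therefore contain points $\mu^-$ and $\mu^+$, respectively, at which $\phi\ne0$. The signs of $\phi$ at these points differ. Orient $\lambda_\omega$ so that $\phi(\mu^-)<0<\phi(\mu^+)$.

If $\phi(\mu)<0$, the segment from $\mu^-$ to $\mu$ has no zero, so $\mu\in B_\omega$. If $\phi(\mu)\ge0$, the segment from $\mu$ to $\mu^+$ has no zero after its start, so $\mu\notin B_\omega$. Hence
$$B_\omega=\{\mu\in P_m:\lambda_\omega(\mu-z)<0\}. \tag{7}$$

By continuity, every zero of $\phi$ in $P_m$ is a boundary point, so $J_\omega=\ker\lambda_\omega$. Moreover, some multiple of $w\in D_1$ crosses $\omega$ exactly when $\lambda_\omega(w)\ne0$. It follows that a route of length $k$ from $\omega$ to $\omega'$ is not live exactly when, for some constant $c$,
$$\lambda_\omega=c\,\lambda_{\omega'}\circ\sigma^k\quad\text{on }D_k. \tag{8}$$

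The functional $\lambda_\omega$ is not identically zero on any $D_k$, so $c\ne0$. Under the horizon assumption this is immediate. With a single mode, it holds for $k=1$. Then (8) for the route of length one gives $\lambda_\omega(\bar p^{\,k}\otimes e)=c^k\lambda_\omega(e)$ for $e\in D_0$, which proves it for every $k$.

**Step 2: no route is live.** Take a route of length $j$ from $\omega$ to $\omega'$, and a return route of length $k$. If the return route is live, the first is not. Otherwise, apply (8) to the return route and to the combined route of length $k+j$ from $\omega'$ to itself. For $e\in D_j$, this gives
$$c\,\lambda_\omega(e)=\lambda_{\omega'}(\bar p^{\,k}\otimes e)=c'\,\lambda_{\omega'}(\sigma^je).$$
So the first route satisfies (8) as well.

**Step 3: one discounted reward.** If there are no sites, put $\ell=0$ and go to Step 4. Otherwise fix a site $\omega=(m,p,u)$ and write $\lambda=\lambda_\omega$. By recurrence, routes of all sufficiently large lengths lead from $\omega$ to any given site $\omega'$. For large $k$, (8) gives
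$$c\,\lambda(e)=\lambda(\bar p^{\,k}\otimes e)=c'\,\lambda_{\omega'}(e)\qquad(e\in D_0).$$
Thus all the functionals $\lambda_{\omega'}$ are proportional to $\lambda$. For $e\in D_1$, a route of length $k+1$ from $\omega$ to itself also gives $\lambda(\bar p^{\,k}\otimes e)=c''\lambda(\sigma e)$. Hence $\lambda=\beta\,\lambda\circ\sigma$ on $D_1$, with $\beta=c''/c$.

The functional $\lambda-\beta\lambda\circ\sigma$ on $D_0$ therefore depends only on the first marginal. Write it as $e\mapsto\sum_xr(x)e_0(x)$. For $e\in D_0$ we have $\sigma^te=0$ for large $t$, so iteration yields
$$\lambda(e)=\sum_t\beta^t\sum_xr(x)e_t(x).$$
Since $\lambda\ne0$, the function $r$ is not constant.

Suppose $|\beta|\ge1$. Choose $a:X\to\mathbb R$ with $\sum_xa(x)=0$, $|a(x)|<1/|X|$ and $b=\sum_xr(x)a(x)>0$. Take $\mu\in B_\omega$. Its late coordinates are independent and uniform. Give the coordinates $t=N,\dots,N+K-1$ the laws $\bar p+\operatorname{sign}(\beta^t)a$ instead. This raises $\lambda$ by at least $Kb$. For a fixed large $K$, (7) shows that the new law has $U_m\ge u$ for all large $N$. But it converges to $\mu$ as $N\to\infty$, contradicting continuity.

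Thus $|\beta|<1$. The function $\ell(\mu)=\mathbb E_\mu\sum_t\beta^tr(x_t)$ is continuous on $P$, and its linear extension agrees with $\lambda$ on $D_0$.

**Step 4: condition (3).** Fix any mode $m$. Let $\Lambda_m$ be the open set of levels that $U_m$ straddles on some fiber over $G_m$. Each $u\in\Lambda_m$ is the level of a site. To see this, mix the two witnessing laws with a small amount of a common law, chosen to make their first marginal rational with full support.

By (7) and Step 3, there are a sign $s_{m,u}$ and a number $t_u$ such that
$$\{\mu\in P_m:U_m(\mu)<u\}=\{\mu\in P_m:s_{m,u}\ell(\mu)<t_u\}.$$
Let $u<u'$ lie in $\Lambda_m$. Comparing a law of value below $u$ with one of value above $u'$ shows that the two signs agree. Call the common sign $s_m$, and put $s_m=1$ if $\Lambda_m$ is empty. A boundary point at level $u$ has value below $u'$, so $t_u<t_{u'}$.

Now let $\mu_0,\nu_0\in G_m$ and $U_m(\mu)<U_m(\nu)$. If the open interval between these two values meets $\Lambda_m$, choose $u<u'$ in the intersection. Approximation from $P_m$ gives
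$$s_m\ell(\mu)\le t_u<t_{u'}\le s_m\ell(\nu).$$
If it does not meet $\Lambda_m$, then $\mathrm{hi}_m(\mu_0)=U_m(\mu)$, since otherwise the levels just above $U_m(\mu)$ would lie in $\Lambda_m$. Likewise $\mathrm{lo}_m(\nu_0)=U_m(\nu)$. In both cases (3) holds. ∎

## F Proof of Theorem 2

Part (b) follows from Lemmas 2 and 3. We prove (a), using the notation of E.1.

*The reward can be chosen computable.* If every $U_m$ is constant on each fiber over $G_m$, take $\ell=0$. Otherwise there is a site $(m,p,u)$, by the mixing argument in Step 4. By (3), on $P^\circ\cap F(p)$ the function $U_m$ is a nondecreasing, non-constant function of $s_m\ell$.

Let $e\in D_1$ have rational density. Then $s_m\ell(e)>0$ if and only if there are a rational $\theta>0$ and laws $\mu,\mu+\theta e\in P^\circ\cap F(p)$ with rational densities such that $U_m(\mu)<U_m(\mu+\theta e)$. One direction is (3). For the other, take a short segment in direction $e$ through a point where the nondecreasing function is not locally constant, and perturb it to rational data.

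Thus the inequality $s_m\ell(e)>0$, when true, can be confirmed by a finite computation. Fix a rational $g\in D_1$ that satisfies it. Testing $e-qg$ and $qg-e$ for rational $q$ computes $\ell(e)/\ell(g)$. The choices $e=\bar p^{\,k}\otimes(\delta_x-\delta_y)\otimes\bar p^{\,\infty}$, for $k=1,2$, have $\ell(e)=\beta^k(r(x)-r(y))$. They determine $\beta$, and determine $r$ up to a shift and a nonzero factor. We may therefore assume that $r$ and $\beta$ are computable.

*Certificates at a history.* Let $m=m(h)$. For a sign $s$ and an ordered pair $(a,a')$ of allowed actions, consider the two conditions
$$\mathrm{hi}_m(p(h,a))<\mathrm{lo}_m(p(h,a')), \tag{9}$$
$$\min_{\substack{\mu\in F(p(h,a))\\ \nu\in F(p(h,a'))}}\max\big\{\epsilon-U_m(\nu)+U_m(\mu),\ s\ell(\nu)-s\ell(\mu)\big\}>0. \tag{10}$$
For $s=s_m$, every pair satisfies one of them, by (3) and compactness. Extrema of computable functions on these fibers are computable, using finite nets. A search therefore finds a sign $s(h)$ and confirms (9) or (10) for every pair.

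Let $\delta(h)>0$ be a rational number below all the confirmed minima in (10). Discard $a$ if (9) was confirmed for some pair $(a,a')$, and let $A(h)$ contain the remaining allowed actions. Under any continuation policy, a best allowed action is never discarded. If no action is allowed, let $A(h)$ contain one fixed action and put $s(h)=\delta(h)=1$.

*The policy.* Consider the equations
$$Q(h,a)=\mathbb E_{x\sim p(h,a)}r(x)+\beta\,\mathbb E_oW(hao),\qquad W(h)=s(h)\max_{a\in A(h)}s(h)Q(h,a).$$
They define a contraction of modulus $|\beta|$ on bounded functions. Finite lookahead computes the solution to any precision. Put
$$\zeta(h)=\tfrac13(1-|\beta|)\min\{\delta(h'):h'\text{ is a prefix of }h\text{, or }h\text{ itself}\}.$$
Choose $\pi(h)\in A(h)$ with $|Q(h,\pi(h))-W(h)|\le\zeta(h)$.

The function $\zeta$ does not increase along histories. Summing the errors gives $|\ell(\mu^\pi(h,a))-Q(h,a)|\le\delta(h)/3$ for all $a$. Let $a=\pi(h)$, and let $a'$ be a best allowed action under $\pi$. Both lie in $A(h)$, so
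$$s(h)\big[\ell(\mu^\pi(h,a'))-\ell(\mu^\pi(h,a))\big]\le\delta(h).$$
Since $a$ was not discarded, (10) was confirmed for $(a,a')$, with minimum above $\delta(h)$. The first term of the maximum in (10) must therefore be positive at these two laws. Hence $a'$ improves on $a$ by less than $\epsilon$. ∎

## G Proofs of the Corollaries

**Corollary 1.** Extend $U_m$ linearly to $D$. For every $k$, two streams with the same first $k$ outcomes have different values of $v_m$. Uniform laws on small cylinders around them give an $e\in D_k$ with $U_m(e)\ne0$. At a site $(m,p,u)$, take $z\in P^\circ\cap F(p)$ with $U_m(z)=u$. For small $\theta$, the laws $z\pm\theta e$ straddle $u$. Thus the criterion has no hard horizon.

Suppose it has discounted form. Every $z\in P_m$ satisfies $U_m(z)<\mathrm{hi}_m(z_0)$. If $e\in D_0$ and $U_m(e)>0$, the second alternative of (3) therefore fails for $z$ and $z+\theta e$ when $\theta$ is small. Hence $s_m\ell(e)>0$. It follows that $U_m$ is a multiple of $\ell$ on $D_0$. Density of $P^\circ$ gives the stated form of $v_m$.

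In the penalty example, this form requires all the functions $R-\lambda_mC$ to be proportional up to additive constants. Linear independence then forces all the $\lambda_m$ to be equal. Theorem 2(b) completes the proof. ∎

**Corollary 2.** The streams $000\cdots$, $0010\cdots$ and $0110\cdots$, each ending in zeros, have returns $a=0$, $b=\gamma^2$ and $c=\gamma+\gamma^2$. Identify the streams with their returns. Let $\mu=\frac12\delta_a+\frac12\delta_c$ and $\nu=\delta_b$. Then $U(\mu)=a<b=U(\nu)$, whereas
$$U\big(\tfrac12\mu+\tfrac12\delta_c\big)=\tfrac{a+c}{2}>b=U\big(\tfrac12\nu+\tfrac12\delta_c\big).$$
All four laws have the same first marginal. Condition (3) would require one affine function to agree with both strict comparisons, which is impossible. Theorem 2(b) applies. ∎
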